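# Church–Rosser Modulo AC for Terminating Left-Linear Systems: Undecidability, and a Complete Test under Standard Orders

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Church–Rosser property modulo associativity and commutativity (AC) for finite left-linear term rewriting systems that terminate, but need not terminate modulo AC. We first give a finite test that inspects terms of polynomial size and uses neither AC-matching nor AC-unification. The test is necessary and sufficient whenever the rules for the AC symbols, together with the rules they depend on, are oriented by an ordinary recursive path order or Knuth–Bendix order, or terminate modulo associativity alone. We then show that some extra hypothesis is unavoidable. For arbitrary terminating left-linear systems the property is undecidable, even if there is only one AC symbol and all critical pairs of Huet's criterion are joinable. Finally, for left-linear systems that are terminating and confluent modulo AC, we decide whether a finite left-linear reduction-preserving completion modulo AC exists over the same signature.

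## 1. Introduction

Confluence of a finite terminating term rewriting system (TRS) is decided by its critical pairs [8]. Associativity and commutativity rules destroy termination, so they are usually set apart as a subsystem $\mathcal P$. One then asks whether the remaining rules $\mathcal S$ are *Church–Rosser modulo AC*. This property implies confluence of $\mathcal S\cup\mathcal P$. For terminating $\mathcal S$, it also lets one decide equality by ordinary rewriting and one final AC-comparison.

For left-linear $\mathcal S$, Huet [5] decides the property with ordinary critical pairs, provided that $\mathcal S$ terminates modulo AC. Jouannaud, Kirchner and Remy [7] and Aoto and Toyama [1] weaken this proviso to termination of $\mathcal S$ itself. In exchange they restrict the AC-steps that may close a critical pair, and their criteria are only sufficient. This leaves the question whether plain termination admits a complete test.

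In this paper we show that it does not, but that the standard syntactic termination orders do. Two examples show the issues.

**Example 1.1.** Let $+$ be an AC symbol and let $\mathcal S_1$ consist of
$$
\begin{array}{lll}
0+y\to y, & \mathsf s(x)+y\to \mathsf s(x+y), & \mathsf f(x,y,z)\to (x+y)+z,\\
x+0\to x, & x+\mathsf s(y)\to \mathsf s(x)+y, & \mathsf f(x,y,z)\to (z+y)+x.
\end{array}
$$
The rules for $+$ come from [1]. Every normal form is $\mathsf s^k(0)$, or $\mathsf s^k(T)$ with $T$ a sum of variables. The rules and the AC axioms preserve the number of symbols $\mathsf s$ and the multiset of variables. Since $\mathcal S_1$ terminates, it is Church–Rosser modulo AC. It does not terminate modulo AC, because $x+\mathsf s(x)\to\mathsf s(x)+x$.

**Example 1.2.** Every bracketing of $\mathsf g(x_1+\dots+x_n)$, $n\ge 3$, contains a subterm $x_i+x_j$. It is therefore an instance of the same problem with $n-1$ variables, and induction is possible. Now let $\mathsf u$ be a constant and compare
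$$
\mathsf u+(x_1+(\dots+x_n))\qquad\text{and}\qquad((\mathsf u+x_1)+\dots)+x_n .
$$
The first term arises from the smaller problem by a substitution, and the second by a context. We show that this situation is the only obstacle to a finite test. The standard orders remove it, because they provide a term that arises in both ways and is no larger than one of these two. Under plain termination, the halting problem can be hidden between the two terms.

Our contributions are the following. All of them concern finite left-linear TRSs.

1. A necessary and sufficient finite test for terminating systems whose *core* is oriented by a recursive path order or a Knuth–Bendix order, or terminates modulo associativity (Theorem 3.6, Corollary 3.7). The core consists of the rules for the AC symbols and the rules they depend on.
2. Undecidability for terminating systems in general, with one AC symbol (Theorem 4.5).
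3. For systems that are terminating and confluent modulo AC, a decidable characterization of those with a reduction-preserving completion modulo AC over the same signature (Theorem 5.3).

Section 2 analyses minimal counterexamples. Section 3 derives the test, Section 4 proves undecidability, and Section 5 treats completion.

## 2. Minimal counterexamples to Church–Rosser modulo AC

We fix notation (subsection 1), set up an induction on pairs of terms (subsection 2) and prove a lemma on wide sums (subsection 3). We then discuss earlier work (subsection 4).

### 2.1. Preliminaries

We use the standard notions of [3]. Signatures and TRSs are finite. Some binary symbols are *AC symbols*, and $+$ stands for any of them. AC-equivalence is written $\sim$, and a term $t'\sim t$ is an *arrangement* of $t$. The TRS $\mathcal P$ consists of $x+y\to y+x$ and $(x+y)+z\to x+(y+z)$ for each AC symbol. We have ${\to^*_{\mathcal P}}={\sim}$ [1].

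In Sections 2 and 3, $\mathcal S$ is a terminating left-linear TRS with rewrite relation $\to$. We write $s\Downarrow t$, and call $s,t$ *joinable*, if $s\to^*\circ\sim\circ\leftarrow^*t$. The system is *Church–Rosser modulo AC* (CRM) if $({\leftrightarrow}\cup{\sim})^*\subseteq{\Downarrow}$. In that case $\mathcal S\cup\mathcal P$ is confluent. By the critical pair lemma, $\mathrm{CP}(\mathcal S)\subseteq{\Downarrow}$ implies ${\leftarrow\circ\to}\subseteq{\Downarrow}$.

The *size* $|t|$ is the number of occurrences of function symbols in $t$. A term $C[s\sigma]$ *encompasses* $s$. A symbol is *defined* if it is the root of a left-hand side. The *pattern* of a redex $l\sigma$ is the set of positions occupied by the function symbols of $l$.

A *sum* of $t$ is a maximal connected set of positions that carry the same AC symbol. The subterms immediately below it are its *summands*, and their number is its *width*. The *blocks* of $t$ are its sums and the single positions of its other function symbols. They form a tree. Two terms are AC-equivalent iff their flattened forms agree up to the order of summands, so we identify the blocks of a term with those of its arrangements.

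A *fragment* is a non-empty connected set $\Pi$ of blocks. The linear term $t_\Pi$ is obtained from the subterm at the top of $\Pi$ by replacing the maximal subterms outside $\Pi$ with distinct variables. If $t\sim t'$, these variables can be named so that
$$
t_\Pi\sim t'_\Pi,\quad t=C[t_\Pi\sigma],\quad t'=C'[t'_\Pi\sigma'],\quad C\sim C',\quad \sigma(x)\sim\sigma'(x)\ \text{ for all }x. \tag{$*$}
$$

A *padding* of a left-hand side $l$ is a linear term $E[l\theta]$ of the following form.

- If $x$ is an argument of an AC symbol $+$ in $l$, then $\theta(x)$ is built from $+$ and variables. Otherwise $\theta(x)$ is a variable.
- Either $E$ is empty, or the root of $l$ is an AC symbol $+$ and $E$ is built from $+$ and variables.

Let $\Pi$ be the set of blocks that meet the pattern of a redex $l\sigma$ in $t$. Such a block can extend beyond the pattern only through a variable of $l$ or above its root. Since $l$ is linear, $t_\Pi$ is a padding of $l$.

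### 2.2. Minimal pairs

A *pair* is a tuple $(t,t')$ with $t\sim t'$. It is *consistent* if every normal form of $t$ is AC-equivalent to every normal form of $t'$. If all pairs are consistent, then the AC-class of the normal forms of a term is invariant under $\to$ and $\sim$. It follows that $\mathcal S$ is CRM iff all pairs are consistent.

**Definition 2.1** (measure). A *measure* is a map $\mu$ from terms to ordinals such that $s\to t$ implies $\mu(s)>\mu(t)$, and $\mu(C[s\sigma])\ge\mu(s)$ always holds.

The length of a longest rewrite sequence is a measure. Given a measure, the *rank* of $t$ is $(\mu(t),|t|)$, ordered lexicographically. It is invariant under renaming. Pairs are compared by the multisets of their two ranks.

**Lemma 2.2.** Suppose $\mathrm{CP}(\mathcal S)\subseteq{\Downarrow}$. Let $(t,t')$ be a minimal inconsistent pair and let $\rho$ be the larger of its ranks.

- (a) Every pair of terms of rank below $\rho$ is consistent.
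- (b) Every term $w$ of rank at most $\rho$ has a unique normal form $w{\downarrow}$ up to $\sim$.
- (c) No sequence $t\to^*v\sim v'\leftarrow^*t'$ contains a rewrite step.
- (d) If $t_\Pi$ is reducible, then $\Pi$ contains all blocks and $(t_\Pi,t'_\Pi)$ is a minimal inconsistent pair.

*Proof.* (a) holds by minimality.

(b) If $w_1\leftarrow w\to w_2$, then $w_1\to^*v_1\sim v_2\leftarrow^*w_2$ for some $v_1,v_2$. Apply (a) to $(w_1,w_1)$, $(v_1,v_2)$ and $(w_2,w_2)$.

(c) Otherwise $(v,v')$ is smaller than $(t,t')$ and hence consistent. By (b), $(t,t')$ is then consistent too.

(d) If $(t_\Pi,t'_\Pi)$ were consistent, normalizing both terms and using $(*)$ would contradict (c). The ranks of $t_\Pi,t'_\Pi$ are at most those of $t,t'$, and they are strictly smaller if $\Pi$ omits a block. ∎

**Corollary 2.3.** Suppose $\mathrm{CP}(\mathcal S)\subseteq{\Downarrow}$. If $\mathcal S$ is not CRM, then for every measure there is a minimal inconsistent pair whose first term is a padding. In particular, $\mathcal S$ is CRM if $g\to^+\circ\sim\circ\leftarrow^*g'$ for every padding $g$ and every $g'\sim g$.

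*Proof.* One term of a minimal inconsistent pair is reducible. Apply (d) to the blocks that meet one of its patterns. The second claim follows from (c). ∎

### 2.3. Wide sums

Fix a number $N\ge2$ that is at least the total size of the left-hand sides of all rules, and put $K=N^4$.

Let $\Sigma$ be a sum of width at least $3$ in a linear term $w$. A *cherry* of $\Sigma$ is a subterm $y+z$ formed by two of its variable summands. If $\Sigma$ is at the root and $w$ is $x+w_0$ or $w_0+x$, then the variable $x$ is a *top variable*. There are two kinds of *shrinking* of $\Sigma$: replacing a cherry by a fresh variable, and deleting a top variable. The result is encompassed by $w$ and has smaller size. Up to $\sim$ and renaming, it depends only on $\Sigma$ and the AC-class of $w$. We use two observations.

**(S1)** If $\Sigma$ has only variable summands, it has a cherry. If it is at the root and has exactly one non-variable summand, it has a cherry or a top variable. Indeed, one argument of the root is then built from $+$ and variables.

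**(S2)** In a padding $E[l\theta]$, the variable summands of $\Sigma$ fall into at most $N+2$ *groups*: one for each $\theta(x)$ and one for $E$. If a group has at least two elements, then $\Sigma$ can be shrunk by removing variables of that group only, and the result is a padding of $l$. A sum of width above $K$ has more than $2(N+2)$ variable summands, so some group has at least three elements.

A term is *totally reducible* if all its arrangements are reducible. It is *settled* if it does not rewrite in one or more steps to one of its own arrangements. By termination, every term has a settled arrangement. A term encompassed by a settled term is settled.

For a set $\mathcal W$ of sums, a *$\mathcal W$-piece* is a fragment in which each sum from $\mathcal W$ is adjacent to at most one other block of the fragment. Thus (S1) applies to every sum from $\mathcal W$ in the term $t_\Pi$ of a $\mathcal W$-piece $\Pi$.

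**Lemma 2.4** (spreading). Let $s$ be a totally reducible linear term with at most $N$ blocks. Let $\mathcal W$ be a set of sums of $s$ of width at least $K$. Then, for some $\mathcal W$-piece $\Pi$, the term $s_\Pi$ has an arrangement that is reducible and settled.

*Proof.* Build a term $\hat s$ from $s$ bottom-up. If a sum in $\mathcal W$ has non-variable summands $u_1,\dots,u_m$, where $1\le m<N$, replace it by a sum with the same symbol and width whose summands are copies of $\hat u_1,\dots,\hat u_m$. Use at least $N^3$ copies of each. Keep all other blocks. Let $w$ be a settled arrangement of $\hat s$.

Say that two positions of $w$ *clash* if they lie in the pattern of a common redex. A position lies in at most $N$ patterns, each with at most $N$ positions. It therefore clashes with fewer than $N^2$ other positions.

Traverse $w$ top-down. At a copy of a modified sum, select one copy of each $\hat u_i$ in turn. Choose it so that its root clashes neither with the top position of the sum nor with the root of a summand already selected. This excludes fewer than $N^3$ copies, so the choice is possible. Replace the unselected summands by variables and continue inside the selected ones. Finally, make all variables distinct.

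After renaming, the result $s'$ is an arrangement of $s$, so it has a redex. It is settled, because $w$ is an instance of it. The pattern of the redex is connected and is also a pattern in $w$. If it met a sum in $\mathcal W$ and two adjacent blocks, it would contain two positions that were chosen not to clash. Hence the blocks that it meets form a $\mathcal W$-piece $\Pi$, and $s'_\Pi$ is reducible and settled. ∎

### 2.4. Related works

Huet [5, Lemmas 2.6 and 2.7] showed that a terminating relation is Church–Rosser modulo $\sim$ iff ${\leftarrow\circ\to}$ and ${\sim\circ\to}$ are contained in $\Downarrow$. Our induction on pairs follows his, and the second claim of Corollary 2.3 is a form of his result for terms. For AC it leaves infinitely many cases. Huet reduces $\sim$ to a single step by assuming termination modulo $\sim$.

The same assumption underlies the tests based on equational unification [6, 13] and the left-linear AC completion of Niederhauser, Hirokawa and Middeldorp [12]. Lucas [9] extends the analysis of [5, 6] to conditional systems. The criteria of [1, 7] avoid the assumption but are not complete.

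Ordered rewriting [10] also handles AC with ordinary orders, and its confluence is decidable for lexicographic path orders [4]. That result is the closest predecessor of the lexicographic case of our test. It concerns a different relation, in which ordered instances of the axioms are themselves rewrite steps.

## 3. Complete criterion

We define the test and describe the counterexamples that can escape it (subsection 1). We then exclude them (subsection 2) and compare the result with earlier criteria (subsection 3).

### 3.1. The finite test

**Definition 3.1** (test). A linear term is *narrow* if it has at most $N$ blocks and all its sums have width at most $K$. The system $\mathcal S$ *passes the test* if $\mathrm{CP}(\mathcal S)\subseteq{\Downarrow}$ and every pair of narrow terms is consistent.

Narrow terms have size at most $N^5$. Since $\mathcal S$ terminates, the test is decidable.

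In the next two lemmas, $\mathcal S$ passes the test and $(t,t')$ is a minimal inconsistent pair for some measure $\mu$. Moreover, $t=E[l\theta]$ is a padding for a rule $l\to r$, and $\mathcal W$ is the set of its sums of width above $K$. Since $t$ is not narrow, $\mathcal W$ is non-empty.

**Lemma 3.2.** The set of all blocks of $t$ is a $\mathcal W$-piece. Shrinking a sum from $\mathcal W$ once, in any arrangement of $t$, yields a reducible term.

*Proof.* The test has the following consequence: a reducible narrow term with a normal arrangement rewrites in one or more steps to one of its own arrangements.

Use (S2) to shrink every sum in $\mathcal W$ to width $K$. This gives a narrow padding $s$ encompassed by $t$. If $s$ had a normal arrangement, we would get $t\to^+\circ\sim t\sim t'$, contrary to Lemma 2.2(c). Hence $s$ is totally reducible.

By Lemma 2.4, $s_\Pi$ has a reducible settled arrangement for some $\mathcal W$-piece $\Pi$. This arrangement is narrow, so $s_\Pi$ is totally reducible.

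By (S1), every arrangement of $t_\Pi$ can be shrunk to a renamed arrangement of $s_\Pi$, and the first shrinking may be chosen freely among the sums from $\mathcal W$. All terms in such a sequence are therefore reducible. By Lemma 2.2(d), $\Pi$ contains all blocks. Both claims follow. ∎

Consider the arrangements of a linear term $u+x_1+\dots+x_n$, where $u$ is its only non-variable summand. Cherries now refer to the root sum. Such an arrangement is *mixed* if it has both a cherry and a top variable.

**Lemma 3.3.** The root of $l$ is an AC symbol $+$, and $t\sim u+x_1+\dots+x_n$ with $n\ge K$ and a single non-variable summand $u$. One of $t,t'$ has no cherry and the other has no top variable. Every mixed arrangement $w$ of $t$ satisfies $\mu(w)>\max(\mu(t),\mu(t'))$.

*Proof.* Choose $\Sigma\in\mathcal W$ and let $X$ be its set of variable summands. Let $\rho$ be as in Lemma 2.2.

*Claim.* Let $w,w'$ be arrangements of $t$ of rank at most $\rho$. Suppose that they admit shrinkings of $\Sigma$ of the same kind, which remove the variable sets $Z$ and $Z'$. Then $(w{\downarrow})\pi\sim w'{\downarrow}$ for every permutation $\pi$ of $X$ with $\pi(Z)=Z'$.

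Indeed, $w\pi$ and $w'$ shrink to terms $w_0\sim w_0'$, if the same fresh variable is used for cherries. These terms have rank below $\rho$ and are reducible by Lemma 3.2. Thus $w_0\to^+\circ\sim\circ\leftarrow^+w_0'$. Restoring the cherry or the top variable gives $w\pi\to^+v\sim v'\leftarrow^+w'$. The pair $(v,v')$ is consistent by Lemma 2.2(a), and the claim follows from Lemma 2.2(b).

Let $\Gamma$ be the group of permutations $\pi$ of $X$ with $(t{\downarrow})\pi\sim t{\downarrow}$. By (S2), one of the groups of variables in the padding, say $Y\subseteq X$, has at least three elements. Permuting $Y$ changes the reduct $E[r\theta]$ of $t$ only up to $\sim$. By Lemma 2.2(a), $\Gamma$ contains all permutations of $Y$.

By (S2), $t$ also has a shrinking that removes a set $Z\subset Y$ of one or two variables. The claim with $w=w'=t$ shows that $\Gamma$ contains all permutations of $X\setminus Z$. The sets $Y$ and $X\setminus Z$ intersect and cover $X$. Hence $\Gamma$ contains all permutations of $X$.

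If $t$ and $t'$ admitted shrinkings of $\Sigma$ of the same kind, the claim would now give $t{\downarrow}\sim t'{\downarrow}$. By Lemma 3.2 and (S1), each admits some shrinking. So one has no cherry and the other has no top variable. It follows that $\Sigma$ is at the root and has exactly one non-variable summand. As $t$ is a padding, its root is the root of $l$.

Finally, a mixed arrangement $w$ shares a kind of shrinking with each of $t$ and $t'$. If $\mu(w)\le\max(\mu(t),\mu(t'))$, two applications of the claim give $t{\downarrow}\sim w{\downarrow}\sim t'{\downarrow}$, a contradiction. ∎

### 3.2. Criterion based on mixing measures

**Definition 3.4** (mixing measure). A measure $\mu$ is *mixing* if the following holds for each defined AC symbol $+$. Let $t,t'$ be arrangements of a linear term $u+x_1+\dots+x_n$ with $n\ge4$ and a single non-variable summand $u$. If $t$ has no top variable and $t'$ has no cherry, then some mixed arrangement $w$ satisfies $\mu(w)\le\max(\mu(t),\mu(t'))$.

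**Lemma 3.5.** A TRS has a mixing measure in each of the following cases:

1. it terminates modulo associativity of its defined AC symbols;
2. it is oriented by a recursive path order, with multiset or lexicographic status for each symbol;
3. it is oriented by a Knuth–Bendix order.

*Proof.* (1) Let $\mu(t)$ be the height of $t$ under rewriting modulo these associativity laws. In the left-to-right list of summands of $t$, one end is a variable. At least three other variables remain, so two of them are adjacent. Rebracketing gives a mixed $w$ with $\mu(w)=\mu(t)$.

(2), (3) Add a constant $\star$ of least precedence. In case (3), give it the weight of a variable. Then $\star$ is the least ground term. Let $t^\star$ be $t$ with all variables replaced by $\star$, and let $\mu(t)$ be the ordinal height of $t^\star$ in the order. Monotonicity and the subterm property show that $\mu$ is a measure.

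Suppose that $+$ has multiset status. As $t'$ has no cherry, it is $x+(y+(z+v))$ up to swapping arguments, with $v$ not a variable. Take $w=x+((y+z)+v)$. The term $\star+v^\star$ exceeds both $\star+\star$ and $v^\star$, so $t'^\star>w^\star$.

Otherwise assume, by symmetry, that the arguments of $+$ are compared from the left. Write $t=t_1+t_2$, where neither argument is a variable, and take $u$ arranged as it is in $t$. Let $v$ be $u+(x_1+x_2)$ if $u$ lies in $t_1$, and $(x_1+x_2)+u$ otherwise. Put $w=x_n+(\dots+(x_3+v))$.

For a Knuth–Bendix order, $t^\star$ and $w^\star$ have the same weight and root, and $t_1^\star>\star$. Hence $t^\star>w^\star$. For a path order, $t^\star>v^\star$ by embedding. Since $t_1^\star>\star$, the inequality $t^\star>v'$ implies $t^\star>\star+v'$ for every $v'$. Again $t^\star>w^\star$. ∎

A mixing measure is needed for only part of the system. Let $\mathcal G$ be the least set of symbols that contains the defined AC symbols and, with the root of a left-hand side, all symbols of that rule. The *core* of $\mathcal S$ is the TRS over $\mathcal G$ formed by the rules whose left-hand side has its root in $\mathcal G$. This is a variant of the usable rules of [2].

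**Theorem 3.6** (complete criterion). Let $\mathcal S$ be a terminating left-linear TRS whose core has a mixing measure. The following are equivalent:

1. $\mathcal S$ is Church–Rosser modulo AC;
2. every pair of linear terms of size at most $N^5$ is consistent;
3. $\mathcal S$ passes the test.

*Proof.* Clearly (1) implies (2). The source of a critical peak is linear and has size at most $2N$, so (2) implies (3).

Assume (3). Terms over $\mathcal G$ are rewritten only by the core and remain over $\mathcal G$. Hence the core passes the test with the same $N$. If it were not CRM, Corollary 2.3 and Lemma 3.3 would contradict the mixing property. So the core is CRM.

Suppose that $\mathcal S$ is not CRM. Apply Corollary 2.3 and Lemma 3.3 to $\mathcal S$ with any measure. We obtain an inconsistent pair of arrangements of a padding whose root is a defined AC symbol. Both are terms over $\mathcal G$, which is impossible. ∎

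**Corollary 3.7.** Church–Rosser modulo AC is decidable for terminating left-linear TRSs whose core satisfies one of the conditions of Lemma 3.5. In particular, it is decidable for terminating left-linear TRSs in which no AC symbol is defined.

### 3.3. Examples and comparison

Termination modulo AC implies condition (1) of Lemma 3.5. Thus Corollary 3.7 covers every system that Huet's test decides for AC.

**Example 3.8.** The core of $\mathcal S_1$ consists of its four rules for $+$. They are oriented by the lexicographic path order with ${+}>\mathsf s$ and right-to-left status. Theorem 3.6 therefore applies to $\mathcal S_1$. It also applies to every terminating left-linear extension whose new rules do not define $0$, $\mathsf s$ or an AC symbol, however termination of the extension is proved.

The criteria of [1] do not apply directly to the partition $\mathcal S_1,\mathcal P$. They allow one parallel AC-step in a join, and further steps only by AC-rules relative to which $\mathcal S_1$ terminates. Commutativity is not such a rule. The critical pair $\langle(x+y)+z,\,(z+y)+x\rangle$ needs two commutations, and a sum of three variables has no two parallel redexes.

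## 4. Undecidability

We associate a TRS with a counter machine (subsection 1). We prove that it terminates (subsection 2) and has joinable critical pairs (subsection 3), whatever the machine does. It is CRM exactly when the machine does not halt (subsection 4).

### 4.1. Construction

Let $\mathcal M$ be a deterministic two-counter machine, started with empty counters in a state $0$ that is not the halting state. Whether $\mathcal M$ halts is $\Sigma^0_1$-complete [11].

In this section $+$ is the only AC symbol, and $n,x,y,z$ are variables. The other symbols are:

- constants $0,d,e,u,v,\bot$;
- unary symbols $s,m,r,k,h,a,p,L,D,R$;
- binary symbols $G,W_1,W_2,W_3$ and a ternary symbol $F$;
- a symbol $H_i$ of arity four for each state $i$.

We abbreviate
$$
\bar\jmath=s^j(0),\qquad q[t]=H_0(t,0,0,W_1(0,t)),\qquad c[t]=h(a(D(t))).
$$
A term is *heavy* if its root is $u$, $F$ or $\bot$. It is *active* if it is heavy or its root is $e$, $k$ or $r$.

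The TRS $\mathcal S_{\mathcal M}$ has the following rules. The *sum rules* (1)–(3) are each included a second time with the two arguments of the left-hand side exchanged.
$$
\begin{array}{rl}
(1)& u+x\to F(0,m(0),h(x))\\
(2)& F(n,y,z)+x\to F(s(n),q[s(n)],z+h(x))\\
(3)& e+x\to k(x),\quad k(y)+x\to k(y+x),\quad r(y)+x\to r(y+x),\quad \bot+x\to\bot\\[4pt]
(4)& h(x+y)\to r(h(x)+h(y)),\quad h(d)\to e\\
(5)& F(n,y,r(z))\to F(s(n),R(y),z)\\
(6)& k(e)\to e,\quad k(k(x))\to k(x),\quad k(r(x))\to r(k(x))\\
(7)& p(F(n,y,e))\to y\\[4pt]
(8)& L(0)\to v+d,\quad L(s(x))\to L(x)+d,\quad D(0)\to d,\quad D(s(x))\to D(x)+d\\
(9)& a(x+y)\to a(x)+a(y),\quad a(v)\to u,\quad a(d)\to d,\quad a(L(x))\to F(x,q[x],e)\\
(10)& G(s(x),y+z)\to G(x,(y+d)+z),\quad G(0,y)\to p(a(y))\\[4pt]
(11)& W_1(x,s(y))\to W_1(s(x),y),\quad W_1(x,0)\to W_2(x,0)\\
& W_2(s(x),y)\to W_2(x,s(y)),\quad W_2(0,y)\to W_3(0,y)\\
& W_3(x,s(y))\to W_3(s(x),y),\quad W_3(x,0)\to m(x)\\
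(12)& R(W_1(x,y))\to G(x,L(y)+d)\\
& R(W_2(x,y))\to G(x,(D(y)+d)+v)\\
& R(W_3(x,y))\to p(F(s(x),m(s(x)),k(c[y])))\\
& R(m(x))\to m(s(x)),\quad R(H_i(x,y_1,y_2,z))\to R(z)
\end{array}
$$

The *machine rules* run $\mathcal M$ for as many steps as the first argument allows. Every state has the rule $H_i(0,y_1,y_2,z)\to z$. If state $i$ increments the first counter and passes to $j$, we add
$$H_i(s(x),y_1,y_2,z)\to H_j(x,s(y_1),y_2,z).$$
If it passes to $j$ when that counter is zero, and otherwise decrements it and passes to $j'$, we add
$$H_i(s(x),0,y_2,z)\to H_j(x,0,y_2,z),\qquad H_i(s(x),s(y_1),y_2,z)\to H_{j'}(x,y_1,y_2,z).$$
The second counter is treated likewise.

Finally, let $\beta$ range over $u$, $F(x_1,x_2,x_3)$ and $\bot$, and let $\alpha$ range over these and $e$, $k(x_1)$, $r(x_1)$. The *error rules* are
$$
h(\alpha)\to\bot,\quad a(\alpha)\to\bot,\quad G(x,\alpha)\to p(\bot),\quad k(\beta)\to\bot,\quad r(\beta)\to\bot,\quad F(n,y,\beta)\to\bot .
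$$
All rules are left-linear.

The idea is that $F$ absorbs and counts summands, using its second argument as a register. The two terms of Example 1.2 leave $m(\bar\jmath)$ and $q[\bar\jmath]$ in the register. These are joinable iff $\mathcal M$ runs for $j$ steps.

The term $R(q[\bar\jmath])$ can then rewrite to both $q[\overline{j+1}]$ and $m(\overline{j+1})$. The symbols $W_i$ cut this peak into critical pairs that are joinable independently of $\mathcal M$. One of them is closed by $(v+d)+d\sim(d+d)+v$. The symbol $G$ enlarges this small difference into the two extreme bracketings, and $a$ turns the inert constant $v$ into $u$. No mixed bracketing is built on the way, which is why the system terminates.

**Lemma 4.1.** The following rewrite sequences exist.

- (a) $F(n,y,e)+d\to^*F(s(n),q[s(n)],e)$.
- (b) $R(q[x])\to^*q[s(x)]$.
- (c) $c[0]\to^*e$, and $c[s(y)]\to^*h(a(D(y))+d)\to^*r(k(c[y]))$.
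- (d) $W_1(0,\bar\jmath)\to^*m(\bar\jmath)$. If $\mathcal M$ makes at least $j$ steps, then $q[\bar\jmath]\to^*m(\bar\jmath)$.

*Proof.* For (a), use rule (2) and $e+h(d)\to e+e\to k(e)\to e$. For (b), we have
$$R(q[x])\to R(W_1(0,x))\to G(0,L(x)+d)\to^*p(F(x,q[x],e)+d),$$
and we continue by (a) and rule (7). For (c), use rules (8), (9), (4) and $c[y]+e\to k(c[y])$. For (d), use rules (11) and the machine rules. ∎

### 4.2. Termination

**Lemma 4.2.** $\mathcal S_{\mathcal M}$ is terminating.

*Proof.* We show that every symbol yields a terminating term when it is applied to terminating arguments. It suffices to check the *root reducts*, which are obtained by steps in the arguments followed by one root step. Error rules produce normal forms and can be ignored.

Below, $t,t',t''$ range over terminating terms. Induction on such terms refers to the union of rewriting and taking a proper subterm, which is well-founded on them.

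*Step 1.* Clearly $r(t)$ and $p(t)$ terminate. The symbols $k,W_3,W_2,W_1,H_i$ preserve termination, in this order, by induction on the argument that their recursive rules decrease. Hence $q[t]$ terminates. The terms $R^i(m(t'))$ terminate and rewrite only to terms of the same form. So $F(t,R^i(m(t')),t'')$ terminates, by induction on $t''$.

*Step 2.* Consider the terms
$$Z::=e\mid\bot\mid h(t)\mid k(Z)\mid r(Z)\mid Z+Z.$$
They are closed under rewriting, and none has root $u$ or $F$. Only rules (3) apply at the root of $Z+Z'$. If $Z$ and $Z'$ terminate, then so does $Z+Z'$, by induction on the multiset $\{Z,Z'\}$. Now $h(t)$ terminates by induction on $t$. Thus every $Z$ terminates.

*Step 3.* Consider
$$Y_D::=D(t)\mid d\mid Y_D+d,\qquad T_D::=a(Y_D)\mid d\mid T_D+T_D.$$
Both sets are closed under rewriting and contain no active term. So the displayed sums, and $Y_D+v$, have no root reducts. The term $D(t)$ terminates by induction on $t$, and $a(Y_D)$ by induction on $Y_D$. Hence all these terms terminate.

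The root reducts of $T_D+a(v)$ have the form $F(0,m(0),h(T_D'))$ and terminate by Steps 1 and 2. Thus $a(Y_D+v)$ terminates. By induction on $t$, so does $G(t,Y_D+v)$.

*Step 4.* With $\delta::=d\mid a(d)$, consider
$$
\begin{aligned}
Y_L&::=L(t)\mid v\mid Y_L+d,\\
Z_0&::=e\mid h(\delta)\mid k(Z_0)\mid Z_0+Z_0,\\
T_L&::=a(Y_L)\mid u\mid F(t,t',Z_0)\mid T_L+\delta .
\end{aligned}
$$
The first two sets are closed under rewriting. The terms $Y_L$ terminate as in Step 3, and the terms $Z_0$ by Step 2. No $Z_0$ is heavy or has root $r$. Hence $F(t,t',Z_0)$ has no root reduct and terminates.

Since $q[t]$ terminates, the third set is closed under rewriting too. The root reducts of $T_L+\delta$ have the form $F(t,t',Z_0)$, so $T_L+\delta$ terminates whenever $T_L$ does. Therefore $a(Y_L)$ terminates by induction on $Y_L$, and $G(t,Y_L)$ by induction on $t$.

*Step 5.* The term $R(t)$ terminates by induction on $t$. Its root reducts for $W_1$ and $W_2$ are covered by Steps 4 and 3, and the one for $W_3$ by Steps 1–3. Then $F(t,t',t'')$ terminates by induction on $t''$.

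*Step 6.* The terms $t+Z$ and $Z+t$ terminate by lexicographic induction on $(t,Z)$. Here rule (2) leads to a sum $t'+h(Z')$ with $t'$ below $t$, and the recursive rules in (3) decrease $t$ or $Z$. Next, $t+t'$ terminates by induction on the multiset $\{t,t'\}$, since rule (2) leads to a sum of the kind just treated. Finally, $a(t)$ and $G(t,t')$ terminate by induction on $t$. This covers all defined symbols. ∎

### 4.3. Critical pairs

**Lemma 4.3.** $\mathrm{CP}(\mathcal S_{\mathcal M})\subseteq{\Downarrow}$.

*Proof.* Reducts of active terms are active, and reducts of heavy terms are heavy. Every sum rule produces an active term. A term $t+t'$ with an active (heavy) argument rewrites to an active (heavy) term. Up to exchanging the arguments of $+$, the overlaps are as follows.

(i) *A rule inside an error rule, or the root overlap $G(0,\alpha)$.* In the first case an error rule still applies after the inner step, with the same result. In the second case both sides reach $p(\bot)$.

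(ii) *A sum rule inside $h(x+y)$, $a(x+y)$ or $G(s(x),y+z)$.* The inner step makes the argument active, so an error rule applies. After the outer step for $h$ or $a$, one summand rewrites to $\bot$, and then so does the whole term. After the outer step for $G$, the term $(y+d)+z$ rewrites to an active term, which gives $p(\bot)$.

(iii) *The terms $\beta+\alpha$, $k(\beta)+x$, $r(\beta)+x$, $F(n,y,\beta)+x$, $F(n,y,r(\beta))$, $k(k(\beta))$ and $k(r(\beta))$.* Both sides rewrite to $\bot$, by the facts above and the error rules.

(iv) *Overlaps among the first three rules of (3) and the rules (6).* The terms are built from $+,e,k,r$ and variables. Rewriting preserves the variables, the number of symbols $r$, and whether at least one of $e,k$ occurs. The normal forms are $r^i(T)$, $r^i(k(T))$ and $r^i(e)$, with $T$ built from $+$ and variables. The invariants determine them up to $\sim$.

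(v) *The term $F(n,y,r(z))+x$.* Using Lemma 4.1(b), both sides reach $F(s^2(n),q[s^2(n)],z+h(x))$.

(vi) *The terms $a(L(0))$ and $a(L(s(x)))$.* Both sides reach $F(0,m(0),e)$ and $F(s(x),q[s(x)],e)$, respectively, by Lemma 4.1(d) and (a).

(vii) *A machine rule inside $R(H_i(x,y_1,y_2,z))$.* Both sides reach $R(z)$.

(viii) *A rule (11) inside a rule (12).* These are joined as follows. The last three lines use Lemma 4.1(c).

| Overlap | Both sides reach |
|---|---|
| $R(W_1(x,s(y)))$ | $G(x,(L(y)+d)+d)$ |
| $R(W_1(x,0))$ | $G(x,(v+d)+d)\sim G(x,(d+d)+v)$ |
| $R(W_2(s(x),y))$ | $G(x,((D(y)+d)+d)+v)$ |
| $R(W_2(0,y))$ | $p(F(s(0),m(s(0)),k(c[y])))$ |
| $R(W_3(x,s(y)))$ | $p(F(s^2(x),m(s^2(x)),k(c[y])))$ |
| $R(W_3(x,0))$ | $m(s(x))$ |

No left-hand side unifies with the subterm $F(n,y,e)$ of rule (7), and there are no other overlaps. ∎

### 4.4. The undecidability theorem

Let $X=x_1+\dots+x_j$ and $X^h=h(x_1)+\dots+h(x_j)$. We write $g\Rrightarrow g'$ if every arrangement of $g$ rewrites in one or more steps to an arrangement of $g'$.

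**Lemma 4.4.** For $j\ge2$,
$$h(X)\Rrightarrow r^{j-1}(X^h),\qquad a(X)\Rrightarrow a(x_1)+\dots+a(x_j),\qquad G(s(n),X)\Rrightarrow G(n,X+d).$$
For $j\ge1$,
$$e+X\Rrightarrow k(X),\qquad k(y)+X\Rrightarrow k(y+X),\qquad r(y)+X\Rrightarrow r(y+X),\qquad\bot+X\Rrightarrow\bot,$$
$$F(n,y,z)+X\Rrightarrow F(s^j(n),q[s^j(n)],z+X^h).$$
An arrangement of $u+X$ rewrites to an arrangement of $F(\overline{j-1},m(\overline{j-1}),X^h)$ if $u$ is an argument of the root. Otherwise it rewrites to an arrangement of $F(\overline{j-1},q[\overline{j-1}],X^h)$.

*Proof.* The first two lines follow by induction on the bracketing.

Let $T$ be a sum of $i\ge1$ variables. Up to $\sim$ in the last argument,
$$F(n,y,z)+T\to^+F(s(n),q[s(n)],r^{i-1}(z+T^h))\to^*F(s^i(n),R^{i-1}(q[s(n)]),z+T^h).$$
By Lemma 4.1(b), the second argument rewrites to $q[s^i(n)]$. The same holds for $T+F(n,y,z)$. Repeating this along the path to the root proves the claim for $F$.

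Similarly, $u+T$ and $T+u$ rewrite to an arrangement of $F(\overline{i-1},m(\overline{i-1}),T^h)$. If $i<j$, continue with the claim for $F$. ∎

**Theorem 4.5** (undecidability). The TRS $\mathcal S_{\mathcal M}$ is terminating and left-linear and has one AC symbol. Its critical pairs, and those between it and $\mathcal P\cup\mathcal P^{-1}$, are joinable modulo AC. The following are equivalent:

1. $\mathcal M$ does not halt;
2. $\mathcal S_{\mathcal M}$ is Church–Rosser modulo AC;
3. $\mathcal S_{\mathcal M}\cup\mathcal P$ is confluent.

Hence Church–Rosser modulo AC is $\Pi^0_1$-complete for left-linear TRSs that are promised to terminate.

*Proof.* Assume (1). By Lemmas 4.4 and 4.1(d), we have $u+X\Rrightarrow F(\overline{j-1},m(\overline{j-1}),X^h)$ for all $j\ge1$. Lemma 4.4 covers all other paddings that contain $+$. A padding without $+$ is its own only arrangement. So (2) follows from Lemmas 4.2 and 4.3 and Corollary 2.3. Clearly (2) implies (3).

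Suppose that $\mathcal M$ halts after $\tau$ steps, in state $i$ and with counter values $b_1,b_2$. Take $j=\tau+2$. Two arrangements of $u+X$ rewrite to arrangements of
$$F(\overline{\tau+1},\,m(\overline{\tau+1}),\,X^h)\quad\text{and}\quad F(\overline{\tau+1},\,H_i(\bar1,\bar b_1,\bar b_2,m(\overline{\tau+1})),\,X^h).$$
These terms are not AC-equivalent, and all their arrangements are normal. Thus (3) fails.

An overlap between $\mathcal S_{\mathcal M}$ and $\mathcal P\cup\mathcal P^{-1}$ is a padding $g$ with one sum, of width at most $3$. As $\mathcal M$ makes at least one step, Lemmas 4.4 and 4.1(d) give $g\Rrightarrow g'$ for some $g'$. The term $g$ has just one $\mathcal S_{\mathcal M}$-step. Hence both sides of the critical pair rewrite to arrangements of $g'$.

Finally, a terminating TRS fails to be CRM iff it has an inconsistent pair, and this is semi-decidable. ∎

**Corollary 4.6.** For terminating left-linear TRSs, no semi-decidable condition is both necessary and sufficient for Church–Rosser modulo AC. If the hypothesis on the core is dropped, Theorem 3.6 fails for every computable bound in place of $N^5$.

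## 5. Existence of reduction-preserving completions

The procedure of [1] adds and replaces rules without changing the many-step rewrite relation, and it may diverge. We use Lemma 2.4 to determine when a suitable result exists, for the case in which the reversible part is AC.

Let $\mathcal R$ be left-linear and terminating modulo AC, and let $\mathcal R\cup\mathcal P$ be confluent. A *completion* of $\mathcal R$ is a terminating left-linear TRS $\mathcal S$ over the same signature that is CRM and satisfies ${\to^*_{\mathcal S\cup\mathcal P}}={\to^*_{\mathcal R\cup\mathcal P}}$. A term is *AC-reducible* if some arrangement of it is $\mathcal R$-reducible. In this section $N$ is the constant of Section 2.3 for $\mathcal R$.

**Lemma 5.1.** If a sum of a linear term has more than $N+2$ variable summands, then deleting one of them does not affect AC-reducibility.

*Proof.* Up to $\sim$, the larger term is an instance of the smaller one. Conversely, take a redex $l\sigma$ in an arrangement of the larger term. If its pattern misses the sum, a deletion preserves the redex. Otherwise two of the variable summands lie in the same $\sigma(x)$, or both lie outside the redex, and one of these can be deleted. Up to $\sim$ and renaming, it does not matter which variable is deleted. ∎

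**Definition 5.2** (separable). A sum of a left-hand side $l$ is *open* if it is at the root or has a variable summand. For a set $\mathcal W$ of open sums, let $l^{\mathcal W}$ be obtained by adding $N+2$ fresh variable summands to each of them. The TRS $\mathcal R$ is *separable* if, for all $l$ and $\mathcal W$, the term $(l^{\mathcal W})_\Pi$ is AC-reducible for some $\mathcal W$-piece $\Pi$.

**Theorem 5.3** (existence of a completion). Let $\mathcal R$ be left-linear and terminating modulo AC, and let $\mathcal R\cup\mathcal P$ be confluent. Then $\mathcal R$ has a completion iff it is separable. This is decidable. If a completion exists, one that terminates modulo AC can be computed.

*Proof.* Separability is a finite check.

($\Rightarrow$) Let $\mathcal S$ be a completion. An AC-reducible term $t$ has an $(\mathcal R\cup\mathcal P)$-reduct $t_0$ that is not AC-reducible. Then $t\not\sim t_0$, all $\mathcal S$-reducts of $t_0$ are arrangements of $t_0$, and $t\Downarrow t_0$ in $\mathcal S$. Hence $t$ is $\mathcal S$-reducible. So AC-reducible terms are totally reducible for $\mathcal S$.

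The term $l^{\mathcal W}$ is AC-reducible. Add variables to its sums in $\mathcal W$ until Lemma 2.4 applies for $\mathcal S$, choosing the constant of that lemma to be at least $|l|$. Some $\mathcal W$-piece $\Pi$ of the widened term then has an arrangement $w$ with $w\to_{\mathcal S}w'\not\sim w$. Since $w\to^*_{\mathcal R\cup\mathcal P}w'$, the term $w$ is AC-reducible. By Lemma 5.1, so is $(l^{\mathcal W})_\Pi$.

($\Leftarrow$) Up to renaming, there are finitely many AC-reducible linear terms $g$ with at most $N$ blocks and all widths at most $2N+2$. For each of them, add to $\mathcal R$ a rule $g\to g'$ with $g\sim\circ\to_{\mathcal R}g'$. The resulting TRS $\mathcal S$ terminates modulo AC and has the required many-step relation.

It suffices to show that every AC-reducible term $t$ is $\mathcal S$-reducible. Convertible $\mathcal S$-normal forms are then AC-equivalent, by confluence of $\mathcal R\cup\mathcal P$.

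By $(*)$, $t$ encompasses an arrangement $g$ of a padding of some left-hand side $l$ of $\mathcal R$. Let $\mathcal W$ be the set of sums of $g$ with more than $N+2$ variable summands. They are open in $l$, so separability provides a piece $\Pi$.

Up to $\sim$ and renaming, $g_\Pi$ arises from $(l^{\mathcal W})_\Pi$ by adding variables to open sums and by deletions as in Lemma 5.1. Hence it is AC-reducible. By (S1), we can shrink each of its sums from $\mathcal W$ to $N+2$ variable summands. The result is AC-reducible by Lemma 5.1 and has widths at most $2N+2$. It is therefore a left-hand side of $\mathcal S$, and $t$ encompasses it. ∎

**Example 5.4.** The system $\{0+y\to y,\ \mathsf s(x)+y\to\mathsf s(x+y)\}$, which is completed in [1], is separable: all blocks of each left-hand side together form a piece. The system $\{\mathsf a+\mathsf b\to\mathsf c\}$ is not separable, since no piece for its root sum contains both $\mathsf a$ and $\mathsf b$. It has no completion, even among systems that do not terminate modulo AC.

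## 6. Conclusion

For left-linear TRSs, termination alone does not make Church–Rosser modulo AC decidable (Theorem 4.5). Effective criteria that assume only termination, such as those in [1, 7], are therefore necessarily incomplete. Termination modulo AC is nevertheless more than a complete test needs. For a terminating system it suffices that the core terminates modulo associativity, or is oriented by an ordinary recursive path order or Knuth–Bendix order (Corollary 3.7). For left-linear systems that are terminating and confluent modulo AC, the same analysis decides whether a completion over the same signature exists (Theorem 5.3).

The test has not been implemented. Its terms have polynomial size, but there are exponentially many of them, and we have not optimized the bound. The system of Section 4 duplicates variables, so it does not settle decidability for terminating systems that are linear on both sides.
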